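Claude

*Autonomous unpublished manuscript*

UDC 519.85

MATHEMATICS

# ON SEQUENCES FOR WHICH STATIONARITY IMPLIES MINIMIZATION IN EVERY CONVEX PROBLEM

By a *problem* $(f,S)$ we mean the minimization of a continuous convex functional $f$, defined on a real Banach space $E$, over a closed convex set $S\subset E$ with $\mu=\inf_S f>-\infty$. The functional and the problem are *smooth* if $f$ has a Fréchet gradient that is Lipschitz on $E$. For $v\in S$ put
$$\gamma(v)=\inf\{f'(v,u-v):\ u\in S,\ \|u-v\|\le 1\}\le 0,$$
where $f'(v,\cdot)$ is the directional derivative. A sequence $v^n\in S$ is *stationary* if $\gamma(v^n)\to0$, and *minimizing* if $f(v^n)\to\mu$.

E. S. Levitin $(^1)$ proposed stationarity as a test of whether a given sequence is minimizing. The test is necessary in smooth problems and sufficient on bounded sets. Theorem 4 of $(^1)$, as worded, asserts sufficiency on unbounded sets too, where it is now well known to fail. The standard example is $y^2/x$, $x\ge1$, along the points $(n^2,n)$. Later work, notably $(^2)$, asks for which *functionals* the test is sufficient. We ask for which *sequences* it is sufficient. Call a sequence **conclusive** if it is minimizing in every problem in which it is stationary.

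We characterize conclusive sequences in every Banach space (1°). In finite dimensions the answer is an explicit condition on the convex hulls of the tails (2°). In a separable infinite-dimensional space no Borel condition can express it (3°). Restricting attention to smooth problems leaves the answer unchanged exactly when $E$ has an equivalent norm with modulus of smoothness of power type 2 (4°). Finally, we determine when the test is repaired by also requiring the values $f(v^n)$ to converge. In finite dimensions, when this repair fails, no test based on the behavior of $f$ near the distant terms is necessary and sufficient (5°).

**1°.** Affine functionals are assumed continuous, and $\|a\|$ denotes the norm of the linear part of $a$. We write $t^+=\max(t,0)$. Convexity gives
$$f(u)\ge f(v)-|\gamma(v)|\,(1+\|u-v\|),\qquad u,v\in S. \tag{1}$$
If $f'$ has Lipschitz constant $L$, then estimating $f(v+t(u-v))$ from above gives
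$$|\gamma(v)|\le \frac1t\sup_{u\in S,\ \|u-v\|\le1}\,[f(v)-f(u)]+\frac{Lt}2,\qquad 0<t\le1. \tag{2}$$
This yields the necessity of the test in smooth problems, as in $(^1)$.

**Lemma 1.** *For $v\in S$ there is an affine $a$ with $a\le f$ on $S$, $\|a\|\le|\gamma(v)|$ and $a(v)\ge f(v)-|\gamma(v)|$.*

*Proof.* The right side of (1) is a continuous concave functional of $u\in E$. By the separation theorem, some affine $a$ majorizes it on $E$ and minorizes $f$ on $S$. The majorization gives both estimates. ∎

Fix a sequence $v^n\in E$. Call a convex Lipschitz functional $f$ *flat* if $f\ge0=f(0)$ and it has subgradients at the points $v^n$ that tend to zero in norm. The sequence is then stationary in $(f,S)$ for every $S$ containing it.

**Lemma 2.** *Let $f=\sup\{0,b_1,b_2,\dots\}$, where the $b_k$ are affine, $b_k(0)\le0$ and $\|b_k\|\to0$. If for each $k$ the relation $b_k(v^m)=f(v^m)>0$ holds for only finitely many $m$, then $f$ is flat.*

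*Proof.* Only the subgradients need checking. If $f(v^m)=0$, then $0$ is a subgradient. Otherwise the supremum is attained at some index $k(m)$, because $b_k(v^m)\le\|b_k\|\|v^m\|\to0$ as $k\to\infty$. The linear part of $b_{k(m)}$ is a subgradient, and $k(m)\to\infty$ along such $m$. ∎

For a sequence $w=(w_n)$ of nonnegative numbers, let $G(w)$ be the convex cone of affine functionals $a$ satisfying
$$a(0)\le0,\qquad \limsup_{m\to\infty}\frac{a(v^m)}{1+w_m}\le0,$$
and put
$$(\Phi w)_n=\sup\{a(v^n):\ a\in G(w),\ \|a\|\le1\}.$$
The operator $\Phi$ preserves the coordinatewise order, and $0\le(\Phi w)_n\le\|v^n\|$. Define
$$w^0_n=\|v^n\|,\qquad w^{\alpha+1}=\Phi w^\alpha,\qquad w^\beta=\inf_{\alpha<\beta}w^\alpha\quad\text{for limit ordinals }\beta .$$
This transfinite sequence is nonincreasing, and each coordinate drops at only countably many steps. Hence it stabilizes at a countable ordinal. Its final value $d=(d_n)$ will be called the *defect* of the sequence $v^n$. We have $d=\Phi d$, and transfinite induction shows that
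$$0\le t\le\Phi t\quad\Longrightarrow\quad t\le d. \tag{3}$$

**Theorem 1.** *A sequence in a Banach space is conclusive if and only if its defect is bounded. More precisely:*

a) *if the sequence is stationary in $(f,S)$, then for all $x\in S$ and all $n$*
$$f(v^n)-f(x)\le|\gamma(v^n)|\,(1+\|x\|+d_n); \tag{4}$$

b) *for any nonnegative $\varepsilon_n\to0$ there is a flat $f$ with $f(v^n)\ge\varepsilon_nd_n$ for all $n$.*

*Proof.* a) Put $\delta_n=|\gamma(v^n)|$, let $a_n$ be given by Lemma 1 at $v^n$, and set $b_n=a_n-f(x)-\delta_n\|x\|$. Then $b_n(0)\le0$ and $\|b_n\|\le\delta_n$. Put $t_n=b_n(v^n)^+/\delta_n$ if $\delta_n>0$. If $\delta_n=0$, then $b_n$ is a nonpositive constant, and we put $t_n=0$. For all $n,m$,
$$b_n(v^m)\le f(v^m)-f(x)\le b_m(v^m)+\delta_m(1+\|x\|)\le\delta_m(1+\|x\|+t_m).$$
Since $\delta_m\to0$, every $b_n$ lies in $G(t)$. Thus $t\le\Phi t$, so $t\le d$ by (3), and the same chain of inequalities gives (4).

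b) If $d_k=0$, put $a_k=0$. Otherwise choose $\hat a_k\in G(d)$ with $\|\hat a_k\|\le1$ and $\hat a_k(v^k)>d_k/2$, and put $a_k=\hat a_k-\kappa_k$, where $\kappa_k>0$ is so small that $a_k(v^k)\ge d_k/2$. In this case, for $0<\eta\le\kappa_k$ and all large $m$,
$$a_k(v^m)\le\eta(1+d_m)-\kappa_k\le\eta d_m .$$
Also $a_k(v^m)\le d_m$ for all $k,m$, because $d=\Phi d$. Consequently $a_k(v^m)\le\eta_{km}d_m$, where $0\le\eta_{km}\le1$ and $\eta_{km}\to0$ as $m\to\infty$. Set
$$c_m=2\varepsilon_m+\frac1m+\Big(\sum_k2^{-k}\eta_{km}\Big)^{1/2},\qquad f=\sup\{0,c_1a_1,c_2a_2,\dots\}.$$
Then $c_m\to0$, $\eta_{km}/c_m\to0$ for each $k$, and $f(v^m)\ge c_md_m/2\ge\varepsilon_md_m$. If $c_ka_k(v^m)=f(v^m)>0$, then $d_m>0$ and $c_k\eta_{km}\ge c_m/2$. For fixed $k$ this happens only finitely often, so $f$ is flat by Lemma 2.

If $d$ is bounded, (4) shows that the sequence is conclusive. If not, choose $\varepsilon_n\to0$ with $\varepsilon_nd_n$ unbounded and apply b) with $S=E$. ∎

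**Remark 1.** The usual estimate, which follows from (1), has $\|v^n\|$ in place of $d_n$. It gives the familiar sufficient condition $(1+\|v^n\|)\gamma(v^n)\to0$. By (4), the condition $(1+d_n)\gamma(v^n)\to0$ is enough. By b), the bound $f(v^n)-f(x)\le o(1+d_n)$ for stationary sequences cannot be improved when $d$ is unbounded.

**Remark 2.** Conclusiveness is invariant under translation, so the origin may be placed at $v^1$. Part b) then shows that a sequence which is not conclusive defeats the test on *every* closed convex set containing it.

**2°.** Put
$$A_N=\overline{\operatorname{conv}}\,\{0,v^N,v^{N+1},\dots\},\qquad A=\bigcap_N A_N .$$
Without the added origin, this construction gives Knopp's core of a sequence $(^3)$.

**Theorem 2.** *If $E$ is finite-dimensional, then $d_n=\operatorname{dist}(v^n,A)$. Thus the sequence is conclusive if and only if*
$$\sup_n\operatorname{dist}(v^n,A)<\infty .$$

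*Proof.* Let $H$ consist of the affine functionals that are nonpositive on some $A_N$. By compactness and separation,
$$\operatorname{dist}(v^n,A)=\sup_N\operatorname{dist}(v^n,A_N)=\sup\{a(v^n):\ a\in H,\ \|a\|\le1\}.$$
Clearly $H\subset G(d)$. The relative interior of $G(d)$ is dense in $G(d)$ and invariant under positive scaling. It therefore suffices to show that each of its elements $b$ lies in $H$.

The linear span $V$ of $G(d)$ contains the constants. Give it the norm $\max(\|a\|,|a(0)|)$. Choose $\eta>0$ and $a_1,\dots,a_p\in G(d)$ whose convex hull contains the closed ball in $V$ of radius $\eta$ about $b$. If $a\in G(d)$ and $\|a\|\le1$, then $a-a(0)+1$ lies in the unit ball of $V$ and majorizes $a+1$. Hence $b+\eta(a+1)\le\max_i a_i$. Evaluating at $v^m$ and taking the supremum over $a$, we obtain
$$b(v^m)+\eta(1+d_m)\le\max_i a_i(v^m).$$
For large $m$ the right side is at most $\eta(1+d_m)$. Thus $b(v^m)\le0$ for large $m$, and $b\in H$. ∎

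For example, in the Euclidean plane the sequence $v^n=(n^2,n)$ has $A=\{(x,0):x\ge0\}$ and $d_n=n$, so it is not conclusive. It becomes conclusive when interlaced with the points $(n,n)$, since $A$ is then the angle $0\le y\le x$. It also becomes conclusive when each term is repeated infinitely often, so the set of terms alone does not decide the question.

**3°.** In infinite dimensions the iteration of 1° cannot be replaced by a formula of this kind. A *tree* is a set $T$ of finite strings of positive integers that is closed under taking initial segments. It is *well-founded* if it has no infinite branch. Write $si$ for the string $s$ followed by $i$. We use two classical facts $(^4)$. The well-founded trees form a complete coanalytic, hence non-Borel, subset of the space of trees. Their ranks, defined by $r(s)=\sup\{r(si)+1:si\in T\}$, take arbitrarily large countable values.

**Theorem 3.** *Let $E$ be separable and infinite-dimensional. The conclusive sequences form a complete coanalytic subset of $E^{\mathbb N}$ with the product topology. No Borel condition characterizes them even among sequences with $\|v^n\|\to\infty$ and $A=E$. For every countable ordinal $\alpha$ there is a conclusive sequence for which $w^\alpha$ is unbounded.*

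*Proof.* A sequence fails to be conclusive exactly when there are affine $a_k$, $\|a_k\|\le1$, such that $t_n=a_n(v^n)^+$ is unbounded and all $a_k$ lie in $G(t)$. Indeed, such a $t$ satisfies $t\le\Phi t$. Conversely, if $d$ is unbounded, choose $a_n\in G(d)$ with $\|a_n\|\le1$ and $a_n(v^n)\ge d_n/2$; then $G(d)\subset G(t)$. Code each $a_k$ by $a_k(0)$ and a point of the dual unit ball, which is compact and metrizable in the weak-star topology. The stated conditions are Borel jointly in $(v^n)$ and $(a_k)$. Hence the conclusive sequences form a coanalytic set.

By $(^5)$, $E$ has a biorthogonal system of unit vectors with dense linear span and functionals whose norms are bounded by some $K$. Index it as $(e_{s,j},e^*_{s,j})$, where $s$ runs over all strings and $j$ over the positive integers, and fix an enumeration of the pairs $(s,j)$. Given a tree $T$, form a sequence from consecutive finite blocks. Block $m$ lists, for each of the first $m$ pairs $(s,j)$, the four vectors
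$$\pm\, m\,e_{s,j}\pm m^2y_{s,m},\qquad\text{where } y_{s,m}=\sum_{i\le m,\ si\in T}e_{si,m}. \tag{5}$$
Each term depends on the membership of finitely many strings in $T$, so the sequence depends continuously on $T$. The vectors (5) have norm at least $m/K$. Every $A_N$ contains $\pm me_{s,j}$ for all large $m$, and so $A=E$.

Say that $s$ *survives to step* $\alpha$ if $w^\alpha_n\ge|e^*_{s,j}(v^n)|/K$ for all $j,n$. This forces $w^\alpha$ to be unbounded. All strings survive to step $0$, and survival passes to limit ordinals. Suppose $si\in T$ survives to step $\alpha$. In a block $m>\max(i,j)$, the functional $e^*_{s,j}$ vanishes except at the vectors (5) belonging to $(s,j)$. There its modulus is $m$, while $w^\alpha_n\ge m^2/K$, as is seen from $e^*_{si,m}$. Thus $\pm e^*_{s,j}/K\in G(w^\alpha)$, and $s$ survives to step $\alpha+1$.

By induction, the strings on an infinite branch survive to every step, and then the sequence is not conclusive. Likewise, in a well-founded tree a string of rank at least $\alpha$ survives to step $\alpha$.

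It remains to show that a well-founded $T$ gives a conclusive sequence. Call $s$ *active* if the linear part $l$ of some $a\in G(d)$ has $l(e_{s,j})\ne0$ for some $j$. Suppose $s$ is active but no $si\in T$ is. Then all linear parts of elements of $G(d)$ annihilate $y_{s,m}$, so $d_n=(\Phi d)_n\le m$ at the vectors (5). At one of these vectors $a$ equals $a(0)+m|l(e_{s,j})|$. As $m\to\infty$, this contradicts $a\in G(d)$.

Every active string therefore has an active successor in $T$. If $T$ is well-founded, there are no active strings, $G(d)$ consists of constants, and $d=0$. ∎

**4°.** The theorems of $(^1)$ on necessary conditions for sequences assume Lipschitz gradients, whereas the functional in Theorem 1 b) need not be differentiable. Whether this matters depends on the following property of $E$:

(P) there is a smooth convex $\varphi\ge0$ with $\varphi(0)=0$ and $\varphi\ge1$ on the unit sphere.

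Property (P) is equivalent to the existence of an equivalent norm with modulus of smoothness of power type 2. In one direction, take a multiple of the square of such a norm. In the other, a smooth cutoff of $\varphi$ is a nonzero function with bounded support and Lipschitz derivative, and a space carrying such a function has such a norm ($(^6)$, Ch. V). Finite-dimensional spaces, Hilbert spaces and $L_p[0,1]$ with $2\le p<\infty$ have (P). The spaces $C[0,1]$ and $L_p[0,1]$ with $1\le p<2$ do not.

Recall (see $(^7)$, §3.5) that a continuous convex $f$ has an $L$-Lipschitz gradient if and only if
$$f(u+h)+f(u-h)-2f(u)\le L\|h\|^2\quad\text{for all }u,h, \tag{6}$$
and that in this case
$$f(u)-f(x)-\langle f'(x),u-x\rangle\ge\frac1{2L}\|f'(u)-f'(x)\|^2. \tag{7}$$
We smooth by the usual infimal convolution.

**Lemma 3.** *Assume* (P). *Let $f$ be convex, bounded below and $M$-Lipschitz, and put $F(u)=\inf_h[f(u-h)+M\varphi(h)]$. Then $F$ is convex, Lipschitz and smooth, $\inf f\le F\le f$, and the infimum may be restricted to $\|h\|\le1$. If $f$ is flat, then $F$ is flat and $F(v^n)-f(v^n)\to0$.*

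*Proof.* For $\|h\|\ge1$ we have $\varphi(h)\ge\|h\|$, so such $h$ do no better than $h=0$. Convexity, the Lipschitz property and the bounds are immediate. Writing $F(u)=\inf_y[f(y)+M\varphi(u-y)]$ and using an almost optimal $y$ also at $u\pm h$, we see that $F$ inherits (6) from $M\varphi$. If $l_n\to0$ are subgradients of $f$ at $v^n$, then
$$F(u)\ge f(v^n)-\|l_n\|(1+\|u-v^n\|).$$
Together with $F\le f$ and (2) for $S=E$, this proves the last assertion. ∎

**Theorem 4.** *If $E$ has* (P), *then every sequence that is not conclusive is stationary but not minimizing in some smooth problem. If $E$ does not have* (P), *then some sequence is not conclusive and yet is minimizing in every smooth problem in which it is stationary.*

*Proof.* The first assertion follows from Theorem 1 b) and Lemma 3.

Suppose (P) fails. For a closed subspace $Y$ of finite codimension, let $\mathcal K(Y,L)$ be the set of convex $\psi$ on $Y$ satisfying (6) and $0\le\psi(y)\le L\|y\|^2$. Its members are continuous, hence smooth, and it is compact under pointwise convergence.

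No member is at least $1$ on the whole unit sphere of $Y$. Otherwise take a bounded projection $P$ onto $Y$ and a quadratic form $q\ge4\|\cdot\|^2$ on $\ker P$; then $\psi(2Pu)+q(u-Pu)$ would give (P). By compactness there is a finite set $D=-D$ of unit vectors in $Y$ such that $\min_D\psi<1$ for every $\psi\in\mathcal K(Y,L)$.

We now proceed as in Mazur's construction of basic sequences. Let $Y_1=E$, and let $D_k$ be such a finite set for $\mathcal K(Y_k,k^5)$. For $y\in D_k$ choose $l_y\in E'$ with $\|l_y\|=l_y(y)=1$, and put $Y_{k+1}=Y_k\cap\bigcap_{y\in D_k}\ker l_y$. Block $k\ge2$ of our sequence lists the points
$$kz+k^2y,\qquad z\in D_1\cup\dots\cup D_{k-1},\quad y\in D_k .$$
Put $t_n=k^2-k$ on block $k$. For $y\in D_j$ we have $|l_y|\le k$ on every block $k>j$, so $l_y\in G(t)$. Since $l_y(kz+k^2y)\ge k^2-k$, we get $t\le\Phi t$. By (3) and Theorem 1, the sequence is not conclusive.

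Suppose it is stationary in a problem $(f,S)$ with $L$-Lipschitz gradient, $L>0$. Let $z\in\bigcup D_j$. The set $S$ contains $\pm kz$ for large $k$ and is therefore invariant under translation along $z$. Hence $|\langle f'(v^n),z\rangle|\le|\gamma(v^n)|\to0$.

We claim that $\langle f'(kz),z\rangle\to0$. If not, its modulus is at least $2c>0$ for infinitely many $k$. For large such $k$ the functional
$$\psi(y)=\frac{2L}{c^2}\big[f(kz+k^2y)-f(kz)-k^2\langle f'(kz),y\rangle\big],\qquad y\in Y_k,$$
is at least $1$ on $D_k$ by (7). It also belongs to $\mathcal K(Y_k,k^5)$, since its gradient has Lipschitz constant $2L^2k^4/c^2\le k^5$. This contradicts the choice of $D_k$.

The claim applies also to $-z$. By convexity $f$ is constant on the line $\mathbb Rz$, and hence on every parallel line. Thus both $f$ and $S$ are invariant under translation by each $v^n$. For $x\in S$, inequality (1) gives
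$$f(x)=f(x+v^n)\ge f(v^n)-|\gamma(v^n)|(1+\|x\|),$$
so the sequence is minimizing. ∎

**5°.** In a descent method the values $f(v^n)$ are known to converge. With this extra information the answer is elementary in every Banach space, in contrast with Theorem 3. Consider the condition
$$\liminf_{n\to\infty}\operatorname{dist}(\lambda v^n,A_1)<\infty\quad\text{for some }\lambda>1. \tag{8}$$

**Theorem 5.** *Condition* (8) *is necessary and sufficient for the sequence to be minimizing in every problem in which it is stationary and $f(v^n)$ has a finite limit.*

*Proof.* Assume (8). Suppose the sequence is stationary and $f(v^n)\to c>f(x)$ for some $x\in S$. Let $a_n$ be given by Lemma 1. Then $a_n(v^m)\le f(v^m)$ for all $m$, and $\limsup_n a_n(u)\le f(x)$ for each fixed $u\in E$. Using the first bound for large $m$, and the second for the origin and the remaining terms, we obtain $\limsup_n\sup_{A_1}a_n\le c$. Since $\|a_n\|\to0$, condition (8) gives $a_n(\lambda v^n)\le c+o(1)$ along a subsequence. This contradicts
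$$a_n(\lambda v^n)=\lambda a_n(v^n)-(\lambda-1)a_n(0)\ge c+(\lambda-1)(c-f(x))-o(1).$$

If (8) fails, choose $\lambda_n>1$ tending to $1$ so slowly that $r_n=\operatorname{dist}(\lambda_nv^n,A_1)\to\infty$. We use only indices $n$ so large that $r_n>0$. Separation gives $g_n\in E'$ with $\|g_n\|=1$ and $\lambda_ng_n(v^n)\ge r_n+\sup_{A_1}g_n\ge r_n$. The functionals $l_n=g_n/g_n(v^n)$ satisfy
$$\|l_n\|\to0,\qquad l_n(v^n)=1,\qquad l_n\le\lambda_n\ \text{ on }A_1. \tag{9}$$
Put $f=\sup_n(\lambda_n^{-2}l_n)^+$. Then $\lambda_m^{-2}\le f(v^m)\le1$, so $f(v^m)\to1$. Since $\lambda_n^{-2}l_n\le\lambda_n^{-1}<1$ on $A_1$, Lemma 2 shows that $f$ is flat. The sequence is stationary in $(f,E)$, while $\min f=0$. ∎

**Theorem 6.** *Let $E$ be finite-dimensional and suppose* (8) *fails. Then there are smooth convex Lipschitz functionals $F_0,F_1$, both attaining their minima on $E$, and numbers $R_n\to\infty$, such that $F_0=F_1$ on the ball $\|u-v^n\|\le R_n$ for all large $n$, and the sequence is minimizing for $F_1$ but not for $F_0$.*

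*Proof.* Take $l_n$ as in (9). Let $\Gamma$ be the convex cone of linear functionals bounded above on $A_1$, and let $b$ lie in its relative interior. For some $\eta>0$, the closed ball of radius $\eta$ about $b$ in the span of $\Gamma$ lies in the convex hull of finitely many elements of $\Gamma$. All functionals in this ball thus have a common upper bound $C$ on $A_1$. Applying this to $b+\eta l_m/\|l_m\|$ gives
$$b(v^m)\le C-\eta/\|l_m\|\to-\infty .$$

Put $\tau_n=\|l_n\|^{1/2}$ and $b_n=(1+2\tau_n)l_n+\kappa_nb$, where $0<\kappa_n\le\tau_n^2$ and $\kappa_n|b(v^n)|\le\tau_n$. Then
$$\|b_n\|=O(\tau_n^2),\qquad b_n(v^n)\ge1+\tau_n,\qquad \limsup_n\sup_{A_1}b_n\le1,\qquad \lim_m b_n(v^m)=-\infty .$$
Hence $f_0=\sup_n b_n^+$ satisfies $f_0(v^m)\to1$, and it is flat by Lemma 2. On the ball of radius $\tau_n/\|b_n\|$ about $v^n$ we have $f_0\ge b_n\ge1$, so there $f_0$ coincides with $f_1=\max(f_0,1)$.

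Apply Lemma 3 to $f_0$ and $f_1$ with the same $M$. The resulting $F_0,F_1$ coincide on the balls of radius $R_n=\tau_n/\|b_n\|-1\to\infty$, and their values at $v^n$ tend to $1$. Their minima, attained at the origin, are $0$ and $1$ respectively. ∎

**Remark 3.** For smooth problems in finite dimensions this gives an alternative for each sequence. If (8) holds, the sequence is minimizing if and only if $\gamma(v^n)\to0$ and $f(v^n)$ converges. If (8) fails, then already for $S=E$ there is no necessary and sufficient test that uses only the restrictions of $f$ to balls of fixed radius about the $v^n$ and is unaffected by finitely many of these restrictions. The sequence $(n^2,n)$ is of the second kind. When interlaced with $(n,0)$ it is of the first kind, although still not conclusive.

We close with the nearest earlier results. Auslender and Crouzeix $(^2)$ characterized the convex functions on $\mathbb R^N$ all of whose stationary sequences are minimizing. Chou, Ng and Pang $(^8)$ studied the corresponding implications under constraints. Dudík, Schapire and Telgarsky $(^9)$ related them to the continuity of a convex function at infinity. Necessary conditions for unbounded minimizing sequences in nonconvex problems were obtained by Cuong and Kruger $(^{10})$. In these works the problem is fixed and the sequence varies. We know of no earlier characterization in which the sequence is fixed and the problem varies.

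## CITED LITERATURE

1. E. S. Levitin, On necessary and sufficient conditions under which a given sequence is minimizing, *Dokl. Akad. Nauk SSSR* (1968).
2. A. Auslender, J.-P. Crouzeix, *Ann. Inst. H. Poincaré Anal. Non Linéaire*, **6**, 101–121 (1989).
3. K. Knopp, *Math. Z.*, **31**, 97–127 (1930).
4. A. S. Kechris, *Classical Descriptive Set Theory*, Springer (1995).
5. R. I. Ovsepian, A. Pełczyński, *Studia Math.*, **54**, 149–159 (1975).
6. R. Deville, G. Godefroy, V. Zizler, *Smoothness and Renormings in Banach Spaces*, Longman (1993).
7. C. Zălinescu, *Convex Analysis in General Vector Spaces*, World Scientific (2002).
8. C.-C. Chou, K.-F. Ng, J.-S. Pang, *SIAM J. Control Optim.*, **36**, 1908–1936 (1998).
9. M. Dudík, R. E. Schapire, M. Telgarsky, *Astral Space: Convex Analysis at Infinity*, arXiv:2205.03260.
10. N. D. Cuong, A. Y. Kruger, *Sequential Extremal Principle and Necessary Conditions for Minimizing Sequences*, arXiv:2502.19884.
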